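\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,booktabs,natbib}
\usepackage[margin=1.2in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tr}{^{\top}}

\begin{document}

\title{Minimax loss functions for robust learning of\\ individualized treatment rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent {\it Abstract:}
Robust A-learning estimates a treatment rule by minimizing a convex loss. It tolerates heavy-tailed errors and a wrong baseline, provided that treatment merely shifts the outcome distribution at each covariate value. We ask which loss is best when this assumption is dropped. The individual effects are bounded but may depend on the error in any way, and their mean is linear in the covariates. The error has tail index $\nu\in(0,2)$, so it has no variance and possibly no mean. We find the asymptotic minimax regret, including its constant. First, the optimum over all rules is attained with a nonconvex loss, quadratic in the center and logarithmic in the tails. Second, Huber's loss with growing thresholds is exactly optimal among all rules that are monotone in each outcome. Third, the best monotone rule has efficiency $\frac{\nu}{1+\nu}\big(\frac{2+2\nu}{2+\nu}\big)^{2/\nu}$, which is $8/9$ for Cauchy errors. The unrestricted optimum can be attained without knowing the tail index, the error density, the scale function or the baseline.

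\vspace{9pt}
\noindent {\it Key words and phrases:} A-learning; Heavy tails; Huber loss; Individualized treatment rules; Minimax regret.
\end{quotation}

\section{Introduction}

Patients who look alike at baseline need not gain the same amount from a treatment. An individualized treatment rule (ITR) can exploit only the variation that the covariates explain. The mean-optimal ITR treats a patient when the average effect at his or her covariate value, called the contrast, is positive. A-learning \citep{murphy} estimates the contrast without a correct model for the baseline, and \citet{lu} cast it as a least squares problem.

Least squares is unreliable under heavy tails. \citet{xiao} therefore replaced the square by a convex loss, proposing the pinball, Huber and $\epsilon$-insensitive losses. Their estimators are consistent under Cauchy errors and a wrong baseline if the error is independent of treatment given the covariates. When this condition fails, they suggest returning to least squares or reading the pinball rule as a rule for a quantile. With very heavy tails the first option is unavailable, and the second changes the target. This leaves a question: \emph{which loss should be used to find the mean-optimal ITR when the effect varies among patients with the same covariates, and is anything lost by keeping that loss convex?}

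A small example shows that none of the three losses works with fixed tuning constants. Take a balanced trial without covariates and let $Y=(A-\frac12)\Delta+\epsilon$, where $A\in\{0,1\}$ is the treatment and $\epsilon$ is standard Cauchy. Let the individual effect be $\Delta=1\{|\epsilon|>t\}-\eta$, with $\eta=\frac12P(|\epsilon|>t)$. The mean effect is $\eta>0$. Each of the three losses has a derivative that is constant near $+\infty$ and near $-\infty$. For large $t$, the gain of the patients with $|\epsilon|>t$ therefore leaves the population estimating equations unchanged at their root, and the fitted contrast converges to $-\eta$. The wrong treatment is chosen with probability tending to one.

The loss must thus become quadratic on a growing range. If $P(|\epsilon|>\alpha)$ is of order $\alpha^{-\nu}$ and the effects are bounded, clipping at $\alpha$ gives a bias of order $\alpha^{-\nu}$ and a variance of order $\alpha^{2-\nu}/n$. Balancing the two suggests a regret of order $n^{-\nu/(2+\nu)}$. This calculation does not distinguish between shapes of the loss, so the answer to our question lies in the constant.

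We determine that constant, and three conclusions follow. First, one quadratic--logarithmic loss is asymptotically minimax for every $\nu\in(0,2)$, and it can be tuned from the data. Second, Huber's loss is asymptotically minimax among all monotone rules, whether or not they come from a loss. Third, monotonicity has a strictly positive price, which we give in closed form.

The closest work on heavy-tailed trials is by \citet{athey}, who obtain efficient root-$n$ estimators under a parametric model for the quantile treatment effects. We impose no such model. Huber regression with a growing threshold is rate optimal under moment conditions \citep{sun}, but that theory needs $\nu>1$ and gives an exponent of at most $1-1/\nu$. \citet{dech} uses a bound on stratum-level effects to derive a minimax linear estimator that downweights noisy strata. In our problem the downweighting must act on the outcomes themselves. Exact regret constants are known for regular models \citep{hirano} and for Gaussian models with bounded bias \citep{stoye,yata}. To our knowledge none is available for nonparametric effects with infinite-variance outcomes. Finally, \citet{feng} find the best convex loss in linear regression with independent errors. For Cauchy errors it is Huber-like and has efficiency above $0.87$. Their criterion is the root-$n$ asymptotic variance, as in the minimax theory of \citet{huber}, whereas in our problem bias and noise have the same order.

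Section 2 sets up the model and defines the rules. Section 3 states their optimality properties, Section 4 evaluates the constants, and Section 5 discusses limitations. All proofs are in Appendix A.

\section{Robust Learning with Unexplained Effect Heterogeneity}
\subsection{Notation and Assumptions}

Patient $i=1,\ldots,n$ has covariates $x_i$ in a compact set $\mathcal X\subset\mathbb R^p$, a treatment $A_i\in\{0,1\}$ and potential outcomes $Y_i^*(0),Y_i^*(1)$. Larger outcomes are better. We condition on the covariates and assume a randomized trial.
\begin{itemize}
\item[(C1)] Patients are independent, and the observed outcome is $Y_i=Y_i^*(A_i)$.
\item[(C2)] $A_i$ is independent of $\{Y_i^*(0),Y_i^*(1)\}$.
\item[(C3)] The propensities $\pi_i=P(A_i=1)$ are known and bounded away from $0$ and $1$.
\end{itemize}
Put $\omega_i=\pi_i(1-\pi_i)$ and $\Delta_i=Y_i^*(1)-Y_i^*(0)$. Writing $\pi_iY_i^*(1)+(1-\pi_i)Y_i^*(0)$ as a baseline $\varphi_0(x_i)$ plus an error $\epsilon_i$ gives
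\begin{equation}\label{model}
Y_i=\varphi_0(x_i)+(A_i-\pi_i)\Delta_i+\epsilon_i .
\end{equation}
Let $\tx\ne0$ be a bounded feature vector of fixed dimension computed from $x$, such as $(1,x\tr)\tr$ or the constant $1$. Let $\varphi$ be a fixed working baseline. We assume the following.
\begin{itemize}
\item[(A1)] $\E\Delta_i=\tx_i\tr\beta_0$ for some $\beta_0$, and $|\Delta_i|\le L$ for a known $L>0$.
\item[(A2)] The smallest eigenvalue of $n^{-1}\sum_i\tx_i\tx_i\tr$ is bounded away from zero.
\item[(A3)] $\varphi_0-\varphi$ is bounded.
\item[(A4)] $\epsilon_i=\sigma(x_i)e_i$, where $\sigma$ is positive and continuous. The $e_i$ have a positive, continuously differentiable density $f$, and for some $\nu\in(0,2)$,
\[
-uf'(u)/f(u)\to1+\nu\qquad(|u|\to\infty).
\]
\end{itemize}
Condition (A4) covers Student's $t$ with $\nu$ degrees of freedom and does not require symmetry. The dependence between $\Delta_i$ and $\epsilon_i$ is arbitrary. Even if the outcomes have no mean, the contrast is identified, since Fubini's theorem gives
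\[
\E\Delta_i=\int[P\{Y^*_i(0)\le y\}-P\{Y^*_i(1)\le y\}]\,dy .
\]

Fix $\varphi_0$, $\sigma$ and $f$, and let $\mathcal P_n$ be the set of all laws satisfying the conditions above. The optimal ITR is $g^{\rm opt}(x)=1\{\tx\tr\beta_0>0\}$. Following \citet{manski}, we judge an estimated rule $\hat g$ by its worst-case regret. For a new patient with covariates $x$ this is
\[
R_n(\hat g;x)=\sup_{P\in\mathcal P_n}|\tx\tr\beta_0|\;P\{\hat g(x)\ne g^{\rm opt}(x)\}.
\]
Rules may be randomized. In lower bounds they may also use $\varphi_0$, $\sigma$ and $f$.

\subsection{Existing Methods: Convex Losses and Monotone Rules}

\citet{xiao} consider \eqref{model} with $\Delta_i$ equal to the contrast. Their RR($M$)-learning minimizes
\begin{equation}\label{rr}
\sum_{i=1}^nM\{Y_i-\varphi(x_i)-(A_i-\pi_i)\tx_i\tr\beta\}
\end{equation}
for a convex $M$, over $\beta$ and over $\varphi$ in a working family. We hold $\varphi$ fixed, because the baseline will turn out to have no first-order effect on the minimax regret.

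Let $d(\mathbf a,\mathbf y)$ be the probability that $\hat g(x)=1$ when the treatments are $\mathbf a$ and the outcomes are $\mathbf y$. Call $\hat g$ \emph{monotone} if, for each $x$, $\mathbf a$ and $i$, the function $d$ is nondecreasing in $y_i$ everywhere or nonincreasing in $y_i$ everywhere. The direction may depend on $x$, $\mathbf a$, $i$ and the design.

Least squares rules are monotone, since they threshold a linear function of the outcomes. So is any rule that thresholds a weighted sum of derivatives of convex losses, with weights and tuning determined by the design. For a constant contrast, the sign of the minimizer of \eqref{rr} is decided by the derivative at $\beta=0$. In that case RR($M$)-learning with a fixed baseline is monotone for every convex $M$, however $M$ varies with $n$.

\subsection{Proposed Rules: Two Losses with Growing Thresholds}

Let $M_0(y)=M_1(y)=y^2/2$ for $|y|\le1$, and put
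\[
M_0(y)=|y|-\tfrac12,\qquad M_1(y)=\tfrac12+\log|y|\qquad(|y|>1).
\]
Thus $M_0$ is Huber's loss, and we call $M_1$ the logarithmic loss. For $j\in\{0,1\}$, the derivative $\psi_j=M_j'$ equals $y$ on $[-1,1]$ and $\sgn(y)|y|^{-j}$ elsewhere. Define
\[
s=1+\frac2\nu,\qquad \lambda_j=\nu+j,\qquad m_j=\frac{2+\nu+j\nu}{2-\nu},\qquad v_j=\frac{2m_j}{s\lambda_j}.
\]
Let $\Phi$ be the standard normal distribution function, and let $z_\nu$ be the unique positive root of $z\Phi'(z)=(2/s)\Phi(-z)$. Put $D_j=z_\nu^2/(L^2\lambda_j^2v_j)$.

The decision $\hat g_j(x)$ is computed in three steps.
\begin{enumerate}
\item Let $q_i>0$ solve $q_i^2=nP(|\epsilon_i|>q_i)$, put $r_i=q_i^2/n$, and define the norm
\begin{equation}\label{norm}
\|b\|_n=\Big\{\frac1n\sum_i\omega_i\,\big|\tx_i\tr b/r_i\big|^s\Big\}^{1/s}.
\end{equation}
\item Let $b$ maximize $\tx\tr b$ subject to $\|b\|_n^s\le D_j$. Put $u_i=\tx_i\tr b/r_i$, and give patient $i$ the threshold $\alpha_i=q_i|u_i|^{-1/\nu}$.
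\item Set $\hat g_j(x)=1\{S>0\}$, where
\begin{equation}\label{score}
S=\sum_{i:\,u_i\ne0}\frac{\sgn(u_i)(A_i-\pi_i)}{\alpha_i}\;\psi_j\Big\{\frac{Y_i-\varphi(x_i)}{\alpha_i}\Big\}.
\end{equation}
\end{enumerate}
If patient $i$ is given the loss $M_j(\cdot/\alpha_i)/|\tx_i\tr b|$ in \eqref{rr}, then $-S$ is the derivative of the objective at $\beta=0$ in the direction $b$. When the contrast and $\sigma$ are constant, all patients receive the same loss. Then $\hat g_0$ is, apart from ties, RR($M$)-learning with Huber's loss and a fixed baseline. The only optimization is the convex problem in Step 2, so the nonconvexity of $M_1$ causes no computational difficulty.

\section{Asymptotic Optimality}

Define
\[
N_n(x)=\max\{\tx\tr b:\|b\|_n\le1\},\qquad
\kappa_j=m_j(\lambda_j^2v_j)^{-1/s}\,z_\nu^{2/s}\,\Phi(-z_\nu).
\]
Conditions (C1)--(C3) and (A1)--(A4) are in force throughout. The symbol $\sim$ means that the ratio tends to one as $n\to\infty$, uniformly in $x$.

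\subsection{Minimax Regret over All Rules: Logarithmic Loss}

\begin{theorem}\label{t1}
With the infimum taken over all rules,
\[
\inf_{\hat g}R_n(\hat g;x)\ \sim\ R_n(\hat g_1;x)\ \sim\ \kappa_1L^{1-2/s}N_n(x).
\]
\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item If $t^\nu P(|e_i|>t)\to c>0$, then $r_i^s\sim c^{2/\nu}\sigma^2(x_i)/n$, so
\[
\|b\|_n^s\sim c^{-2/\nu}\sum_i\frac{\pi_i(1-\pi_i)}{\sigma^2(x_i)}\,|\tx_i\tr b|^{s}.
\]
This is the usual information quadratic form with the power $2$ replaced by $s=1+2/\nu$. For Cauchy errors the power is $3$. The dual norm $N_n(x)$ takes the place of the standard error, and it has order $n^{-\nu/(2+\nu)}$.
\item The lower bound allows $\varphi_0$ to be known, while $\hat g_1$ may use any $\varphi$ satisfying (A3). Misspecifying the baseline therefore costs nothing to first order. This differs from the root-$n$ theory of \citet{xiao}, where it enters the asymptotic variance.
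\end{enumerate}

\subsection{Minimax Regret over Monotone Rules: Huber Loss}

\begin{theorem}\label{t2}
The rule $\hat g_0$ is monotone, and
\[
\inf_{\hat g\ {\rm monotone}}R_n(\hat g;x)\ \sim\ R_n(\hat g_0;x)\ \sim\ \kappa_0L^{1-2/s}N_n(x).
\]
Moreover,
\begin{equation}\label{eff}
{\rm eff}(\nu):=\Big(\frac{\kappa_1}{\kappa_0}\Big)^s=\frac{\nu}{1+\nu}\Big(\frac{2+2\nu}{2+\nu}\Big)^{2/\nu}
\end{equation}
increases strictly from $0$ to $1$ as $\nu$ runs over $(0,2)$.
\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item When $N_n(x)$ is asymptotically proportional to $n^{-1/s}$, ${\rm eff}(\nu)$ is the ratio of the sample sizes at which $\hat g_1$ and $\hat g_0$ have equal worst-case regret. It does not depend on $L$, the design or the patient.
\item The gap has a simple source. Shifting a power tail upward by $h$ multiplies the density at a large $y$ by about $1+h(1+\nu)/y$. A moderately large outcome is thus stronger evidence of a bounded benefit than an enormous one, and a monotone rule cannot rank them in that order.
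\end{enumerate}

\subsection{Data-Driven Tuning}

The rules depend on the error law only through $\nu$ and the $q_i$, which can be estimated from a vanishing fraction of the sample. Partition $\mathcal X$ into at most $\log n$ cells whose largest diameter tends to zero. Discard the cells with fewer than $n/\log^2n$ patients. In each remaining cell, set aside the first $n_0=\lceil n/\log^3n\rceil$ patients, and let $\hat T(t)$ be the fraction of them with $|Y_i-\varphi(x_i)|>t$. Give the other patients of that cell the value
\[
\hat q=\inf\{t\ge1:n\hat T(t)\le t^2\}.
\]
From any one retained cell compute $\hat\nu=\log_2\{\hat T(\hat q)/\hat T(2\hat q)\}$, setting $\hat\nu=1$ if this is undefined or outside $(0,2)$. Let $\check g_j$ be the rule of Section 2.3, computed with these estimates from the patients who were neither discarded nor set aside.

\begin{theorem}\label{t3}
For $j=0,1$, uniformly in $x$,
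\[
R_n(\check g_j;x)\le\{1+o(1)\}\,\kappa_jL^{1-2/s}N_n(x).
\]
In particular, $\check g_1$ is asymptotically minimax without knowledge of $\nu$, $f$, $\sigma$ or $\varphi_0$.
\end{theorem}

\subsection{Population Regret}

For a categorical covariate the results extend to the loss in population value. Let $w(x)$ be the share of stratum $x$ in the target population, and put
\[
\delta_\mu(\hat g)=\sum_xw(x)\,|\tx\tr\beta_0|\,1\{\hat g(x)\ne g^{\rm opt}(x)\}.
\]
When outcome means exist, this is the value difference used by \citet{xiao}.

\begin{theorem}\label{t4}
Let $\mathcal X$ be finite and let $\tx$ be the vector of stratum indicators. Then
\[
\inf_{\hat g}\sup_{P\in\mathcal P_n}\E\,\delta_\mu(\hat g)\ \sim\ \kappa_jL^{1-2/s}\sum_xw(x)N_n(x),
\]
with $j=1$ over all rules and $j=0$ over monotone rules. The rule $\hat g_j$ attains this value. The same holds if $|\Delta_i|\le L$ is replaced by $|\Delta_i-\E\Delta_i|\le L$, with $\beta_0$ ranging over a fixed ball centered at zero.
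\end{theorem}

In the last version, $L$ measures the departure from the shift model of \citet{xiao}, which is the case $L=0$.

\section{Numerical Values of the Constants}

Table \ref{tab} evaluates the exponent and the efficiency \eqref{eff}. The entries come from the formulas and involve no simulation.

\begin{table}[ht]
\centering
\caption{Regret exponent and efficiency of the best monotone rule.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Tail index $\nu$ & 0.25 & 0.5 & 1 & 1.5\\
\midrule
Exponent $\nu/(2+\nu)$ & $1/9$ & $1/5$ & $1/3$ & $3/7$\\
${\rm eff}(\nu)$ & 0.465 & 0.691 & 0.889 & 0.965\\
\bottomrule
\end{tabular}
\end{table}

Consider a balanced trial with a constant contrast and Cauchy errors of scale $\sigma$. Here $z_1\approx0.562$. The minimax regret is asymptotically $0.526\,(L\sigma^2/n)^{1/3}$, and the logarithmic loss attains it with threshold $1.39\,(nL^2\sigma)^{1/3}$. Over monotone rules the constant is $0.547$, and Huber's loss attains it with threshold $1.00\,(nL^2\sigma)^{1/3}$. The best monotone rule needs nine patients for every eight needed by the best rule.

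\section{Discussion}

Once the effect is allowed to vary within covariate strata, Huber's loss has an exact optimality property, provided that its threshold grows with the sample size. Giving up monotonicity gains little when $\nu$ is near $2$ and a great deal when $\nu$ is small. An investigator may still insist that a better outcome in a treated patient should never count against the treatment. For a constant contrast, \eqref{eff} is the cost of that requirement.

The results have limits. They are first-order asymptotics, and we have not studied finite-sample behavior. The bound $L$ must be supplied. With continuous covariates we obtain the minimax regret for each patient, and integrating it gives only an upper bound on the population regret. We do not treat multi-stage rules, or effects that satisfy only a moment bound.

\section*{Appendix A: Proofs of the Optimality Results}

The plan of matching a linear statistic with a hardest one-dimensional subproblem is due to \citet{donoho}, and \citet{yata} used it for regret in Gaussian models. Here the subproblem has to be constructed inside \eqref{model}.

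We drop the index $j$ and write $z=z_\nu$. The constants $c,C>0$ and all $o(1)$ terms are uniform in $i$, $x$ and $P\in\mathcal P_n$. Let $e$ have density $f$, put $T(t)=P(|e|>t)$, and let $\Lambda(dy)=\nu y^{-1-\nu}dy$ on $(0,\infty)$.

By (A4), $f(t)+f(-t)$ is regularly varying with index $-1-\nu$. Karamata's theorem and the uniform convergence theorem \citep[Section 1.5]{bgt} give, as $t\to\infty$, for every $c>0$ and $\gamma>\nu$,
\begin{equation}\label{rv}
\sup_{w\ge c}\Big|\frac{T(wt)}{T(t)}-w^{-\nu}\Big|\to0,\qquad
\frac{\E[|e/t|^\gamma1\{|e|\le t\}]}{T(t)}\to\frac{\nu}{\gamma-\nu},\qquad t^2T(t)\to\infty .
\end{equation}

Let $q$ solve $q^2=nT(q)$ and put $r=q^2/n$. Then $q\to\infty$, $r\to0$ and $n/q^4=1/\{q^2T(q)\}\to0$. Each $q_i$ lies between $q$ and $\sigma(x_i)q$, so $q_i\asymp q$ and $r_i\asymp r$. Since $s>2$, condition (A2) and Jensen's inequality give $\|b\|_n\asymp|b|/r$. Hence $N_n(x)\asymp r|\tx|$. Conditions (A1) and (A2) also give $|\beta_0|\le C$. Direct integration shows that
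\begin{equation}\label{ints}
\int\psi^2d\Lambda=\frac{\nu}{2-\nu}+\frac{\nu}{\nu+2j}=v,\qquad
\int(1-\psi')\,d\Lambda=1+\frac{j\nu}{2+\nu}=m\Big(1-\frac2s\Big).
\end{equation}

\begin{lemma}\label{l1}
Let $G$ be bounded, even and almost everywhere continuous, with $|G(y)|\le C|y|^\gamma$ for some $\gamma>\nu$. Then $\E G(e/t)/T(t)\to\int G\,d\Lambda$ as $t\to\infty$.
\end{lemma}

\begin{proof}
By the first limit in \eqref{rv}, the measures $P(|e|/t\in\cdot)/T(t)$ converge weakly to $\Lambda$ on $(\delta,\infty)$ for each $\delta>0$. By the first two limits, the region $|e|\le\delta t$ contributes at most $C\delta^{\gamma-\nu}+o(1)$. Let $\delta\to0$.
\end{proof}

The next lemma gives the upper bound. It allows the tuning to be slightly wrong.

\begin{lemma}\label{l2}
Let $\nu'$, $\mathcal I\subset\{1,\ldots,n\}$ and $q_i'$ be nonrandom, with $\nu'\to\nu$, $|\mathcal I|/n\to1$ and $\max_{i\in\mathcal I}|q_i'/q_i-1|\to0$. Let $\hat g$ be the rule of Section 2.3 computed from $\nu'$ and the $q'_i$, with sums restricted to $\mathcal I$. Then
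\[
R_n(\hat g;x)\le\{1+o(1)\}\,\kappa L^{1-2/s}N_n(x).
\]
\end{lemma}

\begin{proof}
Primes mark constants and norms computed from the perturbed tuning, and $b,u_i,\alpha_i$ denote the output of Step 2 under that tuning. We have $s'\to s$ and $D'\to D$. On the sphere of radius $r$, the summands in \eqref{norm} are bounded and the norm is bounded away from zero. The ratio of $\|\cdot\|_n'$ to $\|\cdot\|_n$ therefore tends to one uniformly there, and hence everywhere by homogeneity. Consequently
\begin{equation}\label{theta}
\theta:=\tx\tr b\sim D^{1/s}N_n(x),\qquad |u_i|\le C,\qquad\alpha_i\ge cq .
\end{equation}
All sums below run over $i\in\mathcal I$ with $u_i\ne0$.

Since $\alpha_i^{-2}=|u_i|^{s'-1}/(nr_i')$, the Lagrange condition for Step 2 is
\begin{equation}\label{lag}
\sum_i\omega_i\,\sgn(u_i)\,\alpha_i^{-2}\,\tx_i=(D'/\theta)\,\tx ,
\end{equation}
where the multiplier is found by taking the inner product with $b$. Put $p_i=P(|\epsilon_i|>\alpha_i)$. By \eqref{rv}, $p_i/r_i'=|u_i|+o(1)$, and thus
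\begin{equation}\label{sum}
\sum_i\omega_i\alpha_i^{-2}p_i=\frac1n\sum_i\omega_i|u_i|^{s'}+o(1)\to D .
\end{equation}

\emph{Mean of $S$.} Let $V_i(a)=\{Y_i^*(a)-\varphi(x_i)\}/\alpha_i$. Then $|V_i(a)-\epsilon_i/\alpha_i|\le C/\alpha_i$ and $V_i(1)-V_i(0)=\Delta_i/\alpha_i$. By (C2),
\[
\E S=\sum_i\omega_i\,\sgn(u_i)\,\alpha_i^{-1}\,\E[\psi\{V_i(1)\}-\psi\{V_i(0)\}].
\]
For $0<\delta<1$ let $G_\delta(y)=\sup_{|h|\le\delta}\{1-\psi'(y+h)\}$, with the convention $\psi'(\pm1)=1$. Since $\psi'\le1$, for large $n$,
\[
\big|\psi\{V_i(1)\}-\psi\{V_i(0)\}-\Delta_i/\alpha_i\big|\le(L/\alpha_i)\,G_\delta(\epsilon_i/\alpha_i).
\]
The function $G_\delta$ vanishes near zero, so Lemma \ref{l1} applies to it. Also $\int G_\delta\,d\Lambda\to\int(1-\psi')\,d\Lambda$ as $\delta\to0$. Using \eqref{ints}, \eqref{lag} and \eqref{sum}, we obtain
\begin{equation}\label{mean}
\big|\E S-(D'/\theta)\,\tx\tr\beta_0\big|\le LmD(1-2/s)+o(1).
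\end{equation}

\emph{Variance of $S$.} The function $\psi$ is $1$-Lipschitz, and $1/\alpha_i=o(p_i^{1/2})$ by \eqref{rv}. Lemma \ref{l1} and the triangle inequality in $L^2$ give $\E\psi^2\{V_i(a)\}=p_i\{v+o(1)\}$ for $a=0,1$. The $i$th summand of $S$ has mean at most $C/\alpha_i^2$ in absolute value, and $\sum_i\alpha_i^{-4}\le Cn/q^4\to0$. By \eqref{sum},
\[
{\rm var}(S)\to vD=z^2/(L\lambda)^2 .
\]
The summands are independent and bounded by $C/q$. By the Berry--Esseen theorem, the distribution function of the standardized $S$ converges uniformly to $\Phi$.

\emph{Regret.} Suppose that $\tx\tr\beta_0=yLm\theta$ with $y>0$. The negative case is symmetric. Since $LmD/\sqrt{vD}=zm/(\lambda v)=zs/2$, inequality \eqref{mean} gives
\[
\frac{\E S}{\sqrt{{\rm var}(S)}}\ge z\Big\{1+\frac s2(y-1)\Big\}-(1+y)\,o(1).
\]
The regret equals $Lm\theta\,yP(S\le0)$. Fix a large $y_0$. For $y>y_0$, Chebyshev's inequality gives $yP(S\le0)\le C/y_0$. For $y\le y_0$,
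\[
yP(S\le0)\le y\,\Phi\big[-z\{1+s(y-1)/2\}\big]+o(1).
\]
The main term is log-concave in $y$. Its logarithmic derivative at $y=1$ is $1-(s/2)z\Phi'(z)/\Phi(-z)=0$, so its maximum is $\Phi(-z)$. Letting $y_0\to\infty$, the worst-case regret is at most $Lm\theta\{\Phi(-z)+o(1)\}$. The lemma follows from \eqref{theta} and the identity $LmD^{1/s}\Phi(-z)=\kappa L^{1-2/s}$.
\end{proof}

The least favorable effects are built from the even function $k$ given by $k(0)=0$ and
\[
k(y)=\lambda y^{1+\nu}\int_y^\infty\psi(w)\,w^{-1-\nu}dw\qquad(y>0).
\]
Put $\bar k=\min(k,1)$, and fix $\eta$ with $\nu/2<\eta<\min(1,\nu)$.

\begin{lemma}\label{l3}
The function $k$ is nonnegative and continuously differentiable. For $y\ne0$,
\begin{equation}\label{ode}
(1+\nu)\frac{k(y)}y-k'(y)=\lambda\psi(y),\qquad
\Big|\frac{k(y)}y\Big|+|k'(y)|\le C\min(1,|y|^\eta).
\end{equation}
Moreover $\bar k(y)=1$ for $|y|\ge1$, and $\int\bar k\,d\Lambda=m$. If $j=1$, then $\bar k=k$.
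\end{lemma}

\begin{proof}
The identity follows by differentiation for $y>0$ and by parity for $y<0$. Evaluating the integral gives
\[
k(y)=y^{1-j}\quad(y\ge1),\qquad k(y)=y^{1+\nu}\Big(1+\lambda\int_y^1w^{-\nu}dw\Big)\quad(0<y\le1).
\]
These formulas give the bound on $k(y)/y$. The identity then gives the bound on $k'$, and $k'$ is continuous at zero. For $0<y\le1$,
\[
\lambda\int_y^1w^{-\nu}dw\le(1+\nu)\int_y^1w^{-2-\nu}dw=y^{-1-\nu}-1,
\]
so $k\le1$ there. Finally, $\int\bar k\,d\Lambda=1+\nu+\nu\lambda/(2-\nu)=m$.
\end{proof}

\begin{lemma}\label{l4}
Let $V=e/t$. For small $|h|$, let $\ell_{t,h}$ be the density of $V+hk(V)$ divided by that of $V$. Then $|\ell_{t,h}-1|\le C|h|$. As $t\to\infty$ and $h\to0$,
\[
\E\{\ell_{t,h}(V)-1-h\lambda\psi(V)\}^2=o\{h^2T(t)\}.
\]
\end{lemma}

\begin{proof}
By \eqref{ode}, for small $|h|$ the map $u\mapsto y=u+hk(u)$ is an increasing $C^1$ bijection of $\mathbb R$. It fixes zero, and $y/u=1+hk(u)/u\in[1/2,2]$. The function $\chi(w)=-wf'(w)/f(w)$ is bounded by (A4). For $y\ne0$, a change of variables gives
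\[
\log\ell_{t,h}(y)=\int_u^y\chi(tw)\,\frac{dw}w-\log\{1+hk'(u)\}.
\]
Since $\int_u^ydw/w=\log\{1+hk(u)/u\}$, the bound in \eqref{ode} yields
\[
|\ell_{t,h}(y)-1|\le C|h|\min(1,|y|^\eta).
\]
By (A4) and the identity in \eqref{ode}, $h^{-1}\{\ell_{t,h}(y)-1\}\to\lambda\psi(y)$ uniformly on $K_\delta=\{\delta\le|y|\le1/\delta\}$. As $P(V\in K_\delta)=O\{T(t)\}$, this set contributes $o\{h^2T(t)\}$ to the expectation. By Lemma \ref{l1}, its complement contributes at most
\[
Ch^2T(t)\Big\{\int_{K_\delta^c}\min(1,y^{2\eta})\,\Lambda(dy)+o(1)\Big\}.
\]
The integral tends to zero with $\delta$ because $2\eta>\nu$.
\end{proof}

We now define the hypotheses for the lower bounds. Take $b$ and $u_i$ from Step 2 with the true tuning. Then $\theta=\tx\tr b=D^{1/s}N_n(x)$ and $|\tx_i\tr b|\le Cr\to0$. For $u_i\ne0$, choose $\tau_i>0$ such that
\[
\E\bar k(\epsilon_i/\tau_i)=m\,|\tx_i\tr b| .
\]
This is possible for large $n$, because the left side is continuous in $\tau_i$ with limits $1$ at zero and $0$ at infinity. Define
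\[
P^\pm:\ \Delta_i=\pm\sgn(u_i)L\,\bar k(\epsilon_i/\tau_i),\qquad
Q^\pm:\ \Delta_i=\pm\sgn(u_i)L\,k(\epsilon_i/\tau_i),
\]
with $\Delta_i=0$ if $u_i=0$. The laws $P^\pm$ belong to $\mathcal P_n$ and have $\beta_0=\pm Lmb$. For $j=1$ they equal $Q^\pm$. For $j=0$ the laws $Q^\pm$ have unbounded effects and serve only for comparison.

\begin{lemma}\label{l5}
Uniformly over functions $d$ of the data with values in $[0,1]$,
\[
\E_{Q^+}(1-d)+\E_{Q^-}d\ge2\Phi(-z)-o(1).
\]
\end{lemma}

\begin{proof}
Only patients with $u_i\ne0$ matter. Put $\tilde p_i=P(|\epsilon_i|>\tau_i)$. Since $\tilde p_i\le m|\tx_i\tr b|\le Cr$, \eqref{rv} implies $\tau_i\ge cq$. Lemma \ref{l1} gives $\tilde p_i/r_i=|u_i|\{1+o(1)\}$, and then \eqref{rv} gives $q_i/\tau_i=|u_i|^{1/\nu}+o(1)$. Hence
\begin{equation}\label{sum2}
\sum_i\omega_i\tau_i^{-2}\tilde p_i=\frac1n\sum_i\omega_i\,\frac{\tilde p_i}{r_i}\Big(\frac{q_i}{\tau_i}\Big)^2\to D .
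\end{equation}

Let $Q^0$ be the law with all $\Delta_i=0$, and let $\E_0$ be its expectation. Put
\[
V_i=\{Y_i-\varphi_0(x_i)\}/\tau_i,\qquad h_i=\sgn(u_i)(A_i-\pi_i)L/\tau_i .
\]
The likelihood ratio of $Q^\pm$ to $Q^0$ for patient $i$ is $\ell_i^\pm=\ell_{\tau_i/\sigma(x_i),\,\pm h_i}(V_i)$. Write $\xi_i=\lambda h_i\psi(V_i)$. By Lemmas \ref{l1} and \ref{l4} and \eqref{sum2},
\[
|\ell_i^\pm-1|\le C/q,\qquad\sum_i\E_0(\ell_i^\pm-1\mp\xi_i)^2\to0,\qquad\sum_i\E_0\xi_i^2\to L^2\lambda^2vD=z^2 .
\]

Under $Q^0$, the variables $\ell_i^\pm-1$ are centered and independent over $i$. Let $W^\pm=\sum_i(\ell_i^\pm-1)$. Then $\E_0(W^++W^-)^2\to0$, and by Lindeberg's theorem $W^+$ converges in law to $zZ$, where $Z$ is standard normal. The sums $\sum_i(\ell_i^\pm-1)^2$ have means tending to $z^2$ and variances at most $C/q^2$. Expanding the logarithm, the pair $\prod_i\ell_i^\pm$ converges jointly in law to $\exp(\pm zZ-z^2/2)$. By Fatou's lemma,
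\[
\E_{Q^+}(1-d)+\E_{Q^-}d\ge\E_0\min\Big(\prod_i\ell_i^+,\prod_i\ell_i^-\Big)\ge\E\exp(-z|Z|-z^2/2)-o(1).
\]
The last expectation is $2\Phi(-z)$. The argument applies along any sequence of points $x$, which gives uniformity in $x$.
\end{proof}

\noindent\textbf{Proof of Theorem 1.}
\begin{proof}
Take $j=1$, so that $P^\pm=Q^\pm$. By Lemma \ref{l5}, any rule errs at $x$ with probability at least $\Phi(-z)-o(1)$ under one of $P^\pm$. Under both laws $|\tx\tr\beta_0|=Lm\theta$. Hence
\[
R_n(\hat g;x)\ge Lm\theta\{\Phi(-z)-o(1)\}\sim\kappa_1L^{1-2/s}N_n(x).
\]
Lemma \ref{l2} with the true tuning gives the matching upper bound.
\end{proof}

\noindent\textbf{Proof of Theorem 2.}
\begin{proof}
Take $j=0$. The rule $\hat g_0$ is monotone because $\psi_0$ is nondecreasing, and Lemma \ref{l2} bounds its regret.

For the lower bound, let $d$ be the decision function of a monotone rule at $x$. Given the treatments, put $\varsigma_i=\sgn\{u_i(A_i-\pi_i)\}$. Call a patient with $u_i\ne0$ \emph{aligned} if $d$ is nondecreasing in $\varsigma_iy_i$, and \emph{opposed} otherwise. For an opposed patient, $d$ is nonincreasing in $\varsigma_iy_i$. Define a randomized rule $d^*$ that replaces the outcome of each opposed patient by an independent copy of $\varphi_0(x_i)+\epsilon_i$ and then applies $d$.

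Compare the input to $d$ under $P^+$ with the input that $d^*$ passes to $d$ under $Q^+$. These can be coupled to have the same treatments and errors, using the independent copy as the error of an opposed patient. Under $P^+$,
\[
\varsigma_i\{Y_i-\varphi_0(x_i)-\epsilon_i\}=|A_i-\pi_i|\,L\,\bar k(\epsilon_i/\tau_i)\ge0 .
\]
In the second input, this quantity rises to $|A_i-\pi_i|Lk(\epsilon_i/\tau_i)$ for an aligned patient and falls to zero for an opposed one. Neither change can decrease $d$, so $\E_{P^+}d\le\E_{Q^+}d^*$. Reversing signs gives $\E_{P^-}d\ge\E_{Q^-}d^*$. Lemma \ref{l5}, applied to $d^*$, yields
\begin{equation}\label{two}
\E_{P^+}(1-d)+\E_{P^-}d\ge2\Phi(-z)-o(1).
\end{equation}
The lower bound now follows as in Theorem \ref{t1}.

Since $\lambda_j^2v_j=2m_j\lambda_j/s$, we have $(\kappa_1/\kappa_0)^s=(m_1/m_0)^{s-1}\lambda_0/\lambda_1$, which is \eqref{eff}. With $w=2/\nu>1$,
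\[
H(w):=-\log{\rm eff}(\nu)=\log\Big(1+\frac w2\Big)-w\log\frac{w+2}{w+1}.
\]
Here $H(1)=0$ and $H(w)\to\infty$ as $w\to\infty$. The inequality $\log\{(w+2)/(w+1)\}\le1/(w+1)$ gives $H'(w)\ge(w-1)/\{(w+1)(w+2)\}>0$.
\end{proof}

\noindent\textbf{Proof of Theorem 3.}
\begin{proof}
Let $\mathcal I$ be the set of patients who were neither discarded nor set aside. It is nonrandom, and $n-|\mathcal I|\le n/\log n+n_0\log n=o(n)$.

Take $i\in\mathcal I$ and a set-aside patient $l$ in the same cell. Then $|Y_l-\varphi(x_l)-\epsilon_l|\le C$, and $\sigma(x_l)/\sigma(x_i)\to1$ by uniform continuity. By \eqref{rv}, the function $\hat T$ of this cell satisfies $\E\hat T(wq_i)/r_i\to w^{-\nu}$ for each $w>0$.

Apply Bernstein's inequality on a finite grid of values of $w$, and use the monotonicity of $\hat T$. For each $\delta>0$ and large $n$, this gives
\[
\max_{i\in\mathcal I}\ \sup_{1/2\le w\le4}\big|\hat T(wq_i)/r_i-w^{-\nu}\big|\le\delta
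\]
except with probability at most $C_\delta n\exp(-c_\delta n_0r)$. Since $nr=q^2\ge n^{1/2}$ for large $n$, this probability is eventually below $1/n$. The same therefore holds for some sequence $\delta_n\to0$.

The inequality $n\hat T(wq_i)\le(wq_i)^2$ is equivalent to $\hat T(wq_i)/r_i\le w^2$. On the event above, we conclude that $\max_{i\in\mathcal I}|\hat q_i/q_i-1|$ and $|\hat\nu-\nu|$ are bounded by a nonrandom sequence tending to zero.

Now condition on the set-aside patients, who are independent of those in $\mathcal I$. Lemma \ref{l2} holds for every sequence of tunings within these bounds, and hence uniformly over them. The exceptional event adds at most $C|\tx|/n$ to the regret. This is $o\{N_n(x)\}$ because $nr\to\infty$.
\end{proof}

\noindent\textbf{Proof of Theorem 4.}
\begin{proof}
The upper bound follows by summing Lemma \ref{l2} over strata.

For the lower bound, note that $\|b\|_n^s$ is a sum of separate terms for the coordinates of $b$. The maximizer for stratum $x$ thus has $u_i=0$ outside that stratum. Give each stratum its own pair $P^\pm$, and choose the signs independently and uniformly. Every resulting law is in $\mathcal P_n$.

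For the decision at $x$, the outcomes of the other strata act as external randomization. Averaging over them, given the treatments, preserves monotonicity. By Lemma \ref{l5} for $j=1$, and by \eqref{two} for $j=0$, the average error probability in each stratum is at least $\Phi(-z)-o(1)$. Multiplying by $w(x)Lm\theta$ and summing gives the lower bound.

It remains to treat the constraint $|\Delta_i-\E\Delta_i|\le L$. The laws just constructed satisfy it, because each $\Delta_i$ takes values in $[0,L]$ or in $[-L,0]$. Their $\beta_0$ tends to zero. In the upper bound only stratum $x$ contributes to $S$, and there $|\Delta_i|\le L+|\tx\tr\beta_0|\le C$. In the notation of Lemma \ref{l2}, $|\tx\tr\beta_0|=O(yr)$. The right side of \eqref{mean} therefore increases by $O(yr)$, which is absorbed in the term $(1+y)\,o(1)$. The rest of that proof is unchanged.
\end{proof}

\end{document}
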